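\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}

\title{Discrete Choice Bandits via a Tangent Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the regret bound of \citet{mm23} for adversarial bandit algorithms based on generalized nested logit models. Written as a function of suitable exponential weights, the surplus function is visibly concave. Its tangent plane inequality is the one-step estimate of Exp3, and the bound follows by summation. No Hessians, Bregman divergences or convex conjugates are needed. The nests may overlap and may have different parameters.
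\end{abstract}

\section{Introduction}
In this paper we revisit the bandit algorithms that \citet{mm23} obtain from the generalized nested logit (GNL) models of \citet{wen}. Their main result (Theorem 3.3 there) bounds the expected regret with $n$ arms, $T$ rounds and stepsize $\eta>0$ by\footnote{In the printed statement the factor $\eta$ has slipped into the subscript of the minimum. The proof there shows that \eqref{eq:target} is meant.}
\begin{equation}\label{eq:target}
\eta\cdot E(\zero)+\frac{n\cdot T}{\eta\cdot\min_{\ell\in L}\mu_\ell},
\end{equation}
where $E$ is the surplus function and the $\mu_\ell$ are the nest parameters. Their proof takes the second derivatives of $E$ and of its generating function from \citet{prox} and uses them to verify a condition called differential consistency. It then invokes two results of \citet{alt15,alt16}: a decomposition of the regret into Bregman divergences, and a bound on these divergences obtained by integrating the Hessian twice. The expanded version \citep{mm25} also proceeds through differential consistency. For nests that form a tree, with one parameter per level, \citet{martin} and \citet{eldowa} obtain estimates of Exp3 type under richer feedback. Their approach rests on a nested entropy regularizer attached to the tree.

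The first part of this paper replaces these tools by one observation. Although $E$ is convex in the utilities $u^{(i)}$, it is concave in the weights $\exp(u^{(i)}/\min_\ell\mu_\ell)$, because in these variables it consists of sums, powers with exponent at most one, and a logarithm. The composition rule behind this is elementary, and it has been applied to GNL expressions in facility location and assortment problems \citep{le,pham}. Our contribution is the choice of variables and the use of the tangent plane to bound the regret.

The second part deduces \eqref{eq:target}. The steps there are the classical ones for Exp3 \citep{auer}, in the version for losses, see \citet[Theorem 3.1]{bubeck}, and we carry them out in full. We obtain an additional factor $\frac12$ in the second term of \eqref{eq:target}, which the argument of \citet{mm23} would also give.

\medskip
\noindent{\bfseries Notation.} The components of $x\in\R^n$ are $x^{(1)},\ldots,x^{(n)}$. We write $e_i$ for the $i$-th coordinate vector, $\one$ and $\zero$ for the vectors of ones and zeros, and $\la\cdot,\cdot\ra$ for the standard inner product. Exponentials and logarithms of vectors are taken componentwise.

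\section{Discrete Choice Review}
We first fix the model and then prove the one inequality on which the analysis rests.

\subsection{Generalized Nested Logit Models}
In an additive random utility model, alternative $i\in\{1,\ldots,n\}$ has utility $u^{(i)}+\epsilon^{(i)}$ with a random error $\epsilon^{(i)}$. The surplus function is $E(u)=\E\max_i\,(u^{(i)}+\epsilon^{(i)})$. For a GNL model it has the form
\begin{equation}\label{eq:gnl}
E(u)=\mu\ln\sum_{\ell\in L}\left(\sum_{i=1}^n\left(\sigma_{i\ell}\,e^{u^{(i)}}\right)^{1/\mu_\ell}\right)^{\mu_\ell/\mu}+c .
\end{equation}
Here $L$ is a finite set of nests, $0<\mu_\ell\le\mu$, and $c$ is a constant. The shares $\sigma_{i\ell}$ are nonnegative, and $i$ belongs to nest $\ell$ if $\sigma_{i\ell}>0$. Every alternative belongs to some nest, and no nest is empty. We do not need the usual convention $\sum_\ell\sigma_{i\ell}=1$. In particular, centering the errors, which only rescales the shares, preserves the form \eqref{eq:gnl}.

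As in \citet[Assumption 1]{mm23}, the errors have mean zero. We use this only through its consequence
\begin{equation}\label{eq:dom}
E(u)\ge u^{(j)}\qquad\text{for all }u\in\R^n,\ j=1,\ldots,n,
\end{equation}
which holds since $E(u)\ge\E(u^{(j)}+\epsilon^{(j)})$. Other normalizations are covered in Remark \ref{rem:norm}.

The function \eqref{eq:gnl} is smooth, has positive partial derivatives, and satisfies $E(u+s\one)=E(u)+s$ for $s\in\R$. Hence $\nabla E(u)$ is a probability vector with positive entries.

\subsection{Concavity in Exponential Weights}
Fix a stepsize $\eta>0$ and put
\[
\tilde E(U)=\eta\cdot E(U/\eta),\qquad m=\min_{\ell\in L}\mu_\ell,\qquad \lambda=\eta\cdot m .
\]

\begin{lem}\label{lem:tangent}
Let $U,v\in\R^n$ and $x=\nabla\tilde E(U)$. Then
\[
\tilde E(U+v)-\tilde E(U)\le\lambda\sum_{i=1}^n x^{(i)}\left(e^{v^{(i)}/\lambda}-1\right).
\]
\end{lem}
\begin{proof}
For $w\in(0,\infty)^n$ let $F(w)=\tilde E(U+\lambda\ln w)$. With the constants $a_{i\ell}=(\sigma_{i\ell}\,e^{U^{(i)}/\eta})^{1/\mu_\ell}\ge0$, formula \eqref{eq:gnl} reads
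\[
F(w)=\eta\mu\ln\sum_{\ell\in L}\left(\sum_{i=1}^n a_{i\ell}\left(w^{(i)}\right)^{m/\mu_\ell}\right)^{\mu_\ell/\mu}+\eta c .
\]
The exponents $m/\mu_\ell$ and $\mu_\ell/\mu$ lie in $(0,1]$. Nonnegative combinations of concave functions are concave, and so is an increasing concave function of a concave function. Thus $F$ is concave and lies below its tangent plane at $\one$. Since $\nabla F(\one)=\lambda x$ by the chain rule, this means $F(w)-F(\one)\le\lambda\la x,w-\one\ra$. Take $w=e^{v/\lambda}$.
\end{proof}

\section{GNL Multiarmed Bandit Algorithms}
Let $u_1,\ldots,u_T\in[-1,0]^n$ be an arbitrary sequence of reward vectors, and let $U_T=\sum_{t=1}^Tu_t$. In each round the learner sees only the reward of the arm that is played. We study Algorithm 2 of \citet{mm23}.

\begin{tcolorbox}
\begin{algo}[GNL bandit algorithm]\label{algo:mab}\ \\
{\bfseries Input}: GNL surplus function $E$ and stepsize $\eta>0$.\\
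{\bfseries Start} with $\hat U_0=\zero$. {\bfseries For $t=1,\ldots,T$}:
\begin{itemize}
\item Draw an arm $i_t$ from the distribution $x_t=\nabla\tilde E(\hat U_{t-1})$.
\item Receive the reward $u_t^{(i_t)}$.
\item Set $\hat u_t=\bigl(u_t^{(i_t)}/x_t^{(i_t)}\bigr)\cdot e_{i_t}$ and $\hat U_t=\hat U_{t-1}+\hat u_t$.
\end{itemize}
\end{algo}
\end{tcolorbox}

\noindent Its expected regret is
\[
\E[R_T]=\max_{1\le j\le n}U_T^{(j)}-\E\sum_{t=1}^T\la x_t,u_t\ra
=\max_{1\le j\le n}U_T^{(j)}-\E\sum_{t=1}^Tu_t^{(i_t)} .
\]

\begin{thm}\label{thm:main}
Let $E$ be any GNL surplus function, that is, any function satisfying \eqref{eq:gnl} and \eqref{eq:dom}. For every $\eta>0$, Algorithm \ref{algo:mab} satisfies
\[
\E[R_T]\le\eta\cdot E(\zero)+\frac{n\cdot T}{2\eta\cdot\min_{\ell\in L}\mu_\ell}.
\]
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:tangent} with $U=\hat U_{t-1}$ and $v=\hat u_t$. Since $e^z-1\le z+z^2/2$ for $z\le0$, and $u_t^{(i_t)}\in[-1,0]$, we get
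\[
\tilde E(\hat U_t)-\tilde E(\hat U_{t-1})
\le\lambda x_t^{(i_t)}\left(\exp\frac{u_t^{(i_t)}}{\lambda x_t^{(i_t)}}-1\right)
\le u_t^{(i_t)}+\frac{1}{2\lambda x_t^{(i_t)}} .
\]
Summing over $t$ and using \eqref{eq:dom} gives, for every arm $j$,
\[
\hat U_T^{(j)}\le\tilde E(\hat U_T)\le\eta E(\zero)+\sum_{t=1}^Tu_t^{(i_t)}+\frac1{2\lambda}\sum_{t=1}^T\frac1{x_t^{(i_t)}} .
\]
Given the past, $i_t$ has distribution $x_t$, so $\hat u_t^{(j)}$ has mean $u_t^{(j)}$ and $1/x_t^{(i_t)}$ has mean $n$. Taking expectations yields
\[
U_T^{(j)}-\E\sum_{t=1}^Tu_t^{(i_t)}\le\eta E(\zero)+\frac{nT}{2\lambda}. \qedhere
\]
\end{proof}

This completes the proof of \eqref{eq:target}. Random rewards that are independent of the learner's draws are covered by conditioning on them. If $u_t$ may depend on $i_1,\ldots,i_{t-1}$, the same proof applies with $\E\,U_T^{(j)}$ in place of $U_T^{(j)}$. For $n\ge 2$, the best choice of $\eta$ gives the bound $\sqrt{2nT\,E(\zero)/m}$. For the multinomial logit model, where $m=\mu$ and $E(\zero)=\mu\ln n$, this is the familiar Exp3 bound $\sqrt{2nT\ln n}$.

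We close with three remarks, none of which is needed above.

\begin{rem}[Normalization]\label{rem:norm}
It is common to take $c=0$ and $\sum_\ell\sigma_{i\ell}=1$ in \eqref{eq:gnl}, without centering the errors. Keeping only the terms with $i=j$ then gives
\[
E(u)\ge u^{(j)}+b,\qquad b=\min_{1\le k\le n}\ \mu\ln\sum_{\ell\in L}\sigma_{k\ell}^{1/\mu}.
\]
If the nests are disjoint or $\mu\ge1$, then $b\ge0$, so \eqref{eq:dom} holds and Theorem \ref{thm:main} applies as stated. In every case it applies to $E-b$, which defines the same algorithm, and gives the bound with $E(\zero)-b$ in place of $E(\zero)$.

Some normalization is necessary for \eqref{eq:target} to be true. With two arms, three nests, $\sigma_{i\ell}=\frac13$, $\mu_\ell=\mu=\frac12$ and $c=0$, we have $E(\zero)=\frac12\ln\frac23<0$. Then \eqref{eq:target} is negative for large $\eta$, whereas zero rewards give zero regret.
\end{rem}

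\begin{rem}[Differential consistency]
For the function $F$ in the proof of Lemma \ref{lem:tangent} we have
\[
\nabla^2_{ii}F(\one)=\lambda^2\,\nabla^2_{ii}\tilde E(U)-\lambda\,\nabla_i\tilde E(U).
\]
The differential consistency inequality $\nabla^2_{ii}\tilde E\le\lambda^{-1}\nabla_i\tilde E$ therefore expresses concavity in each exponential weight separately. In particular, Theorem 3.2 of \citet{mm23}, which asserts this inequality for $\eta=1$, also follows from the concavity of $F$.
\end{rem}

\begin{rem}[Strong smoothness]
Lemma \ref{lem:tangent} also yields the smoothness estimate needed under full information. Let $\eta=1$, $x=\nabla E(U)$ and $s=m\ln\sum_ix^{(i)}e^{v^{(i)}/m}$. For the increment $v-s\one$ the right-hand side of the lemma vanishes. Hence
\[
E(U+v)-E(U)\le s\le\la x,v\ra+\frac{\max_i|v^{(i)}|^2}{2m}.
\]
The last step is the lemma of \citet{hoeffding}: $\ln\E e^Z\le\E Z+r^2/2$ whenever $|Z|\le r$. So every GNL surplus function is $\frac1m$-strongly smooth with respect to the maximum norm. This sharpens the constant $\frac2m-\frac1\mu$ of \citet{prox}. For the nested logit model, the constant $\frac1m$ is due to \citet{dynamic}.
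\end{rem}

\end{document}
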